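\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ReC}{\mathbf{ReC}}
\newcommand{\Rw}{\mathtt{Rw}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\idle}{\mathsf{idle}}

\begin{document}

\title{Rewriting Without Duplicates:\\ Lower Bounds for Annotated Calculi}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To trigger induction, Hajdu, Kov\'acs and Rawson rewrite a goal in all directions, and they suppress some duplicates by attaching a short annotation to each clause. We ask how far annotations can go when the equations are fixed and new clauses are not looked up among earlier ones. Suppose that, as in their diamond elimination, every consequence must keep a shortest derivation. If a goal has $N$ equational consequences, then $N$ possible annotations per clause suffice to derive each exactly once. We give seven linear equations for which $N^{1-\varepsilon}$ annotations leave $2^{N^{\Omega(1)}}$ derivations in the worst case, whatever the side conditions. For left distributivity alone, polynomially many annotations leave an overhead exponential in the size of the goal. For a third set of equations, such an overhead remains even when the consequences up to a given depth may be reached by derivations of any length.
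\end{abstract}

\section{Introduction}

A saturation prover with triggered induction can only induct on clauses that it has derived. Hajdu, Kov\'acs and Rawson~\cite{HKR} therefore extend superposition with unordered rewriting,
\[
(\Rw)\quad\frac{C[l\theta]\qquad l\simeq r}{C[r\theta]}\,,
\]
and call the result $\ReC$. This calculus reaches the same clause in many ways, so they refine it. Their \emph{peak elimination} marks clauses with one bit. Their \emph{diamond elimination}, $\ReC^\to$, marks a clause with the position of the last rewrite and forbids a next rewrite to its left. Both refinements admit \emph{equational derivability} (ED): they still derive every clause that $\Rw$ derives. The ED proof for $\ReC^\to$ only exchanges adjacent steps, so no clause needs a longer derivation than before. This is useful because their implementation limits the rewriting depth.

\paragraph{Challenge.}
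The left-to-right order only removes duplicates caused by parallel positions. One may hope to remove the others, or nearly all of them, by storing a few more positions and using better side conditions. Such a calculus would
\begin{enumerate}[(i)]
\item derive each clause once, or only a few times;
\item use short annotations; and
\item respect the rewriting depth.
\end{enumerate}
We show that these requirements are incompatible in general.

\paragraph{Our contributions.}
We consider all calculi that restrict $\Rw$ on ground goals, for a fixed finite set of equations, by means of annotations. Side conditions may inspect the whole clause and need not be computable. The only bounded resource is the \emph{width}, which is the number of annotations that a clause can carry.
\begin{enumerate}[(1)]
\item For non-erasing equations, standard arguments give two calculi with ED and no duplicates. One stores the last step but may lengthen derivations. The other keeps shortest derivations but stores the original goal, so it has width $N$ if there are $N$ consequences (Section~\ref{sec:upper}).
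\item Our main result is that this width is nearly optimal. For seven fixed linear equations, a calculus of width $N^{1-\varepsilon}$ that keeps shortest derivations has $2^{N^{\Omega(1)}}$ derivations from some goal (Section~\ref{sec:threshold}). In particular, with any fixed number of positions, polynomially many consequences can have exponentially many derivations.
\item For left distributivity, we give goals with $4^m+2^m$ consequences. Deriving them at the least possible depth limit with polynomial width takes $(3+2\sqrt2)^m\approx5.83^m$ derivations, up to polynomial factors. An exponential gap survives a $4\%$ increase of the limit (Section~\ref{sec:distr}).
\item For a third set of equations, we only ask that the clauses within a given depth be derived, by derivations of any length. An exponential overhead remains unless annotations have linearly many bits. No fixed finite set of derived equations removes it (Section~\ref{sec:detours}).
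\end{enumerate}
We count derivations, that is, the clauses generated when none is compared with earlier ones. Breadth-first rewriting with a table of all earlier clauses has only polynomial overhead on our examples. Our results are thus not running-time bounds for a prover that keeps such a table. They show that short annotations cannot replace it. The proofs are in Appendices A--C.

\section{Motivating Example}\label{sec:example}

Let $E_{\mathrm{dis}}$ consist of the single equation
\[
x\cdot(y+z)\simeq x\cdot y+x\cdot z .
\]
For a constant $a$, the terms $b_0=a\cdot(a+a)$ and $b_1=a\cdot a+a\cdot a$ rewrite to each other, so they act as a bit. For $u,u',v\in\{0,1\}^m$ put
\begin{gather*}
\langle u\rangle=b_{u_1}+(b_{u_2}+(\cdots+(b_{u_m}+a)\cdots)),\\
F(v)=\langle v\rangle\cdot(a+a),\qquad
U(u,u')=\langle u\rangle\cdot a+\langle u'\rangle\cdot a .
\end{gather*}
Every rewrite of these terms flips one bit, \emph{unfolds} $F(v)$ to $U(v,v)$, or folds it back. They therefore form a set $V_m$ of $4^m+2^m$ equivalent terms that is closed under rewriting.

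For $m=1$, the calculus $\ReC^\to$ admits both of the sequences
\[
F(0),\ U(0,0),\ U(1,0)\qquad\text{and}\qquad F(0),\ F(1),\ U(1,1),\ U(1,0),
\]
since consecutive steps are at nested positions. The second is wasteful. Yet its first two steps are the only shortest way from $F(0)$ to $U(1,1)$, and its last two are the only shortest way from $F(1)$ to $U(1,0)$. To keep both and reject their combination, a calculus must remember that it flipped the bit before unfolding. With $m$ bits it needs information about a whole set of positions. All our lower bounds use this effect: if two necessary derivations meet in the same annotated clause, then the beginning of one can be followed by the end of the other.

\section{Theoretical Background}

Let $E$ be a finite set of equations over a finite signature. An equation is \emph{linear} if neither side repeats a variable, and \emph{non-erasing} if both sides have the same variables. All goals are ground clauses. In examples, a term $t$ stands for the goal $t\not\simeq o$, where the constant $o$ does not occur in $E$.

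We write $C\leftrightarrow D$ if one $\Rw$ inference with an equation of $E$, used in either direction, turns $C$ into $D$. A \emph{rewrite sequence} is a sequence of clauses in which consecutive ones are related by $\leftrightarrow$. Its length is its number of steps. The \emph{class} of $C$ consists of the clauses reachable from $C$, which we call its \emph{consequences}. The length of a shortest sequence from $C$ to $D$ is $\dist(C,D)$. In a finite class, $\rad(C)=\max_D\dist(C,D)$ is the least depth limit under which $\Rw$ derives all consequences of $C$.

\begin{definition}[Annotated calculus]
An \emph{annotated calculus} $\K$ over $E$ assigns to each ground clause $C$ a set $A(C)$ of annotations and an initial annotation $\iota(C)\in A(C)$. It also specifies a set of inferences
\[
(C,\alpha)\vdash(D,\beta)\qquad\text{where }C\leftrightarrow D,\ \alpha\in A(C),\ \beta\in A(D).
\]
A \emph{derivation from} $C$ is a finite, possibly empty, chain of inferences starting at $(C,\iota(C))$. It \emph{derives} its last clause. The \emph{width} of $\K$ on a set $V$ of clauses is $\sup_{C\in V}|A(C)|$.
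\end{definition}

One calculus serves all goals. Whatever it remembers about the original goal or about earlier steps is part of the annotation.

\begin{definition}[ED, depth preservation, duplicates]
The calculus $\K$ \emph{admits ED} if from every $C$ it derives every consequence $D$. It is \emph{depth-preserving} if it always does so by some derivation of length $\dist(C,D)$. It is \emph{duplicate-free} if it has at most one derivation of $D$ from $C$, for all $C$ and $D$.
\end{definition}

The rewriting rules for peak and diamond elimination in~\cite{HKR} are annotated calculi. On clauses of size $n$, the rule of $\ReC^\to$ has width $O(n)$, and it is depth-preserving by the proof of~\cite[Theorem~3]{HKR}. A calculus has \emph{polynomial width} if its width on clauses of size $n$ is $n^{O(1)}$. This allows any fixed number of positions, names of equations, flags and polynomially bounded counters.

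\section{Duplicates and Rewriting Depth}

\subsection{Two Duplicate-Free Calculi}\label{sec:upper}

Duplicates can be avoided completely if one gives up either short annotations or short derivations.

\begin{proposition}[Duplicate-free rewriting]\label{prop:upper}
Let $E$ be non-erasing.
\begin{enumerate}[(a)]
\item Some duplicate-free, depth-preserving calculus over $E$ has width $N$ on every class of $N$ clauses.
\item Some duplicate-free calculus over $E$ admits ED and has width at most $2|E|n+1$ on clauses of size $n$.
\end{enumerate}
The side conditions of both calculi are decidable.
\end{proposition}

\subsection{A Threshold for the Width}\label{sec:threshold}

Let $E_{\mathrm{ctr}}$ consist of the following linear, non-erasing equations. Here $0,s$ build numerals and $\nil,::$ build lists. The remaining function symbols are $f,g,c,\idle$.
\begin{align}
f(s(i),j,l,\idle,\nil)&\simeq f(i,s(j),\nil,\idle,l)\label{e1}\\
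f(i,j,l,\idle,c(x,y,z)::r)&\simeq f(i,j,l,g(x,0,0,y,z,0),r)\label{e2}\\
g(s(x),u,0,y,z,0)&\simeq g(x,s(u),0,y,z,0)\label{e3}\\
g(x,u,0,y,s(z),w)&\simeq g(x,u,0,y,z,s(w))\label{e4}\\
g(x,s(u),v,y,0,w)&\simeq g(x,u,s(v),y,0,w)\label{e5}\\
g(x,0,s(v),y,0,w)&\simeq g(x,v,0,s(y),0,w)\label{e6}\\
f(i,j,l,g(x,0,0,y,0,w),r)&\simeq f(i,j,c(x,y,w)::l,\idle,r)\label{e7}
\end{align}
Read from left to right, they sweep repeatedly over a list of counters. At each counter, \eqref{e3} chooses an increment $t$, \eqref{e4} waits for a long time, and \eqref{e5}--\eqref{e6} add $t$ in about $t^2/2$ steps. The waiting makes it too expensive to turn back. The quadratic cost forces a shortest sequence to give a counter the same increment in every sweep. A calculus that cannot remember the increments must allow them to be chosen afresh many times.

\begin{theorem}[Width threshold]\label{thm:threshold}
For every $\varepsilon\in(0,1)$ there are $\delta>0$ and arbitrarily large finite classes $V$ over $E_{\mathrm{ctr}}$ with the following properties, where $N=|V|$.
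\begin{enumerate}[(i)]
\item Every clause in $V$ has size between $N^\delta$ and $N^\varepsilon$.
\item Every depth-preserving calculus over $E_{\mathrm{ctr}}$ of width at most $N^{1-\varepsilon}$ on $V$ has, from some $C\in V$, at least $2^{N^\delta}$ derivations of length at most $\rad(C)$.
\end{enumerate}
\end{theorem}

Thus annotations of $\lceil\log_2N\rceil$ bits remove all duplicates, while annotations of $(1-\varepsilon)\log_2N$ bits leave exponentially many. The counted derivations are too short to be cut off by any depth limit that lets all consequences through.

\begin{corollary}[Polynomial width]\label{cor:poly}
For every depth-preserving calculus over $E_{\mathrm{ctr}}$ of polynomial width, there are goals $C$ of arbitrarily large size $n$ with $n^{O(1)}$ consequences and $2^{n^{\Omega(1)}}$ derivations of length at most $\rad(C)$.
\end{corollary}

\subsection{Duplicates from Distributivity}\label{sec:distr}

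Theorem~\ref{thm:threshold} uses specially designed equations, and it does not let the calculus rewrite with further equations obtained by superposition. Neither reservation applies to $E_{\mathrm{dis}}$. Whichever way this equation is oriented, its larger side overlaps itself only at the root, so superposition derives only tautologies from it.

In the class $V_m$ of Section~\ref{sec:example} we have $\rad(F(v))=m+1$. We allow the calculus $j$ additional steps.

\begin{theorem}[Distributivity]\label{thm:distr}
Let $0\le j\le m$ and $B=\sum_{i\le j}\binom mi$. Let $\K$ be a calculus over $E_{\mathrm{dis}}$ of width at most $W$ on $V_m$ that derives every clause of $V_m$ from every $F(v)$ in at most $m+1+j$ steps. Then from some $F(v)$ it has at least
\[
\frac{(3+2\sqrt2)^m}{(m+j+1)^4\,B^2\,W}
\]
derivations of length at most $m+1+j$. If $j\le0.04m$ and $m$ is large, this number exceeds $4.1^m/W$.
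\end{theorem}

A depth-preserving calculus satisfies the hypothesis with $j=0$ and $B=1$. To come within a polynomial factor of $|V_m|$, it needs width at least $1.45^m$ for large $m$, on goals of size $O(m)$.

\begin{remark}\label{rem:tight}
The base $3+2\sqrt2$ is optimal. For $j=0$, some calculus of width $O(m^2)$ on $V_m$ satisfies the hypothesis and has $O(m^2(3+2\sqrt2)^m)$ derivations from each $F(v)$.
\end{remark}

\section{Rewriting with Detours}\label{sec:detours}

A user who sets a depth limit wants the clauses within that depth, and may not care how they are derived. We therefore drop all restrictions on the length of derivations and let the calculus be designed for one particular depth. Proposition~\ref{prop:upper}(b) then avoids duplicates, but it generates the entire class. The next theorem says that duplicates and unrequested clauses cannot both be kept few. Any counter used to stop the rewriting is regarded as part of the annotation.

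\begin{theorem}[Arbitrary detours]\label{thm:detours}
There are a finite set $E_{\mathrm{grid}}$ of linear, non-erasing equations and $\delta>0$ such that for all large $m$ there is a set $V$ of clauses of size $m+O(1)$, closed under rewriting, with the following property.

Let $\K$ be a calculus over $E_{\mathrm{grid}}$ of width at most $1.03^m$ on $V$ that derives from each $C\in V$ every clause of
\[
\mathrm{Ball}(C)=\{D:\dist(C,D)\le2m+1\}.
\]
Then from some $C\in V$ it has at least $2^{\delta m}\,|\mathrm{Ball}(C)|$ derivations. This remains true if one inference may perform up to $\delta m$ rewrites at once.
\end{theorem}

An equation that follows from $E_{\mathrm{grid}}$ abbreviates a fixed number of rewrites. The last sentence of the theorem therefore covers every fixed finite set of derived equations.

\section{Related Work and Conclusion}

The calculi that motivate this paper and the notion of ED are due to Hajdu, Kov\'acs and Rawson~\cite{HKR}. They prove ED and compare their calculi experimentally, without bounding the remaining duplicates. Hetzl and Vierling~\cite{HV} prove limits of another kind, on the statements that induction in saturation can prove.

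The closest technique outside theorem proving is \emph{move pruning} in heuristic search. Taylor and Korf~\cite{TK} reject redundant move sequences with a finite automaton. Holte and Burch~\cite{HB} find pruning rules automatically and require that a least-cost path survive between any two states. This requirement corresponds to depth preservation. Sleep sets in partial-order reduction~\cite{Godefroid} are also annotations. Herbreteau, Larroze-Jardin\'e and Walukiewicz~\cite{HLW} show that near-optimal partial-order reduction is intractable unless $\mathrm P=\mathrm{NP}$. Cleary, Elder and Taback~\cite{CET} show that certain groups have no regular language of geodesics, which rules out perfect finite-state pruning in their Cayley graphs. Our bounds need no complexity assumption, let the side conditions see the entire current state, and quantify the loss as the memory grows. We know of no earlier bound with these features.

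Several ingredients are borrowed. Proposition~\ref{prop:upper} follows the idea of reverse search~\cite{AF} and uses Kruskal's spanning forest. Graphs with many unique shortest paths obtained from convexity go back to Behrend~\cite{Behrend}, Hesse~\cite{Hesse}, and Coppersmith and Elkin~\cite{CE}; see Huang and Pettie~\cite{HP}. The graph described by $E_{\mathrm{ctr}}$ changes one coordinate at a time at quadratic cost, as does the graph of Kosowski, Uzna\'nski and Zuzic~\cite{KUZ} for hub labeling. Joining pieces of derivations is the rectangle argument of communication complexity~\cite{KN}, and Lemma~\ref{lem:cover} uses the technique of Wyner's common information~\cite{Wyner}.

We have shown that diamond elimination can be made perfect by remembering the goal, and that in the worst case almost as much memory is needed to avoid exponentially many duplicates. Two questions remain open. We do not know whether polynomial width can guarantee polynomially many derivations of each clause when derivations may be longer than the shortest ones by a large constant factor. Nor do we know whether, in the setting of Theorem~\ref{thm:detours}, the number of derivations can be forced to be superpolynomial in $|\mathrm{Ball}(C)|$.

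\section*{Appendix A}

\subsection*{Duplicate-free calculi}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Since $E$ is non-erasing, a rewrite is determined by a position and an oriented equation. A clause of size $n$ therefore has at most $2|E|n$ neighbours.

(a) Fix a computable enumeration of the ground clauses. Let $A(C)$ be the class of $C$, and let $\iota(C)=C$. Allow $(C,G)\vdash(D,G)$ exactly when $C$ is the first neighbour of $D$ with $\dist(G,C)=\dist(G,D)-1$. Breadth-first search decides this condition. By induction on $\dist(G,D)$, every consequence $D$ of $G$ has exactly one derivation from $G$, and its length is $\dist(G,D)$.

(b) List the edges $\{C,D\}$ with $C\leftrightarrow D$ and $C\ne D$ by total size, breaking ties lexicographically. Keep an edge if the finitely many earlier edges do not connect its ends. The kept edges contain no cycle, since the last edge of a cycle is not kept. By induction along the list, they connect the ends of every edge. Hence they form a spanning tree of each class. Annotate a clause with the preceding clause, if any, and allow every step along a kept edge except the step back. In a tree, exactly one such walk leads from any vertex to any other.
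\end{proof}

\subsection*{Splicing derivations}

\begin{lemma}\label{lem:splice}
Let $\K$ have width at most $W$ on a class of $N$ clauses. Let $\Pi$ be a nonempty finite set of derivations in this class, each of length at least $k\lambda$. Suppose that for each $i<k$, no two members of $\Pi$ have the same clause both after $i\lambda$ steps and after $(i+1)\lambda$ steps. Then from the first clause of some member of $\Pi$ there are at least $(|\Pi|/(kNW))^k$ derivations of length $k\lambda$.
\end{lemma}

\begin{proof}
Put $\gamma=|\Pi|/(kNW)$. Call the annotated clause reached after $i\lambda$ steps the $i$th \emph{stop} of a derivation. Whenever, for some $i<k$, an annotated clause is the $i$th stop of at least one but fewer than $\gamma$ remaining members of $\Pi$, discard those members. This happens at most $kNW$ times, so some members remain at the end.

Start at the $0$th stop of a remaining member. At the $i$th stop of any remaining member, with $i<k$, we can continue for $\lambda$ steps along any of at least $\gamma$ remaining members. By assumption these continuations end in different clauses, and each ends at the $(i+1)$th stop of a remaining member. Making $k$ such choices gives at least $\gamma^k$ different derivations.
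\end{proof}

\subsection*{Shortest sequences over $E_{\mathrm{ctr}}$}

For positive integers $d$ and $k$ put
\[
R=4k,\qquad\rho=R^d,\qquad X=R\rho,\qquad M=2X,\qquad L=3dR\rho^2 .
\]
We identify numbers with numerals. A \emph{counter} with value $y\in\{0,\dots,M\}$ is the term $c(M-y,y,L)$. A \emph{configuration} is a term $f(i,j,l,a,r)$ in which $i+j=R-1$, the lists $l,r$ consist of counters, and one of the following holds:
\begin{itemize}
\item $a=\idle$ and $|l|+|r|=d$;
\item $a=g(x,u,v,y,z,w)$ with $x+u+v+y=M$ and $z+w=L$, and $|l|+|r|=d-1$.
\end{itemize}
Configurations are closed under rewriting in both directions. We call a step \emph{forward} if it uses an equation from left to right, and \emph{backward} otherwise.

A configuration is \emph{initial} if it has the form $f(R-1,0,\nil,\idle,r)$, and \emph{final} if it has the form $f(0,R-1,l,\idle,\nil)$. A \emph{run} is a sequence of forward steps from an initial to a final configuration. It consists of $R$ rounds separated by steps with~\eqref{e1}. Each round visits every counter once, in an order that depends only on the parity of the round.

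A visit consists of one step with~\eqref{e2}, some number $t\ge0$ of steps with~\eqref{e3}, $L$ steps with~\eqref{e4}, $\sum_{n=1}^t(n+1)$ steps with \eqref{e5} and~\eqref{e6}, and one step with~\eqref{e7}. It adds $t$ to the value of the counter and takes $L+\varphi(t)$ steps, where $\varphi(t)=(t+1)(t+4)/2$. Any $t$ that keeps the value at most $M$ can be chosen. Hence a run is determined by its initial configuration and the increments $t_{p,q}$ of counter $p$ in round $q$, and its length is
\begin{equation}\label{eq:length}
dRL+(R-1)+\sum_{p,q}\varphi(t_{p,q}).
\end{equation}
Every initial configuration has a run to the final configuration with all values $M$. All runs therefore lie in one class $V$.

For $\mathbf y\in\{0,\dots,X-1\}^d$ and $\mathbf t\in\{0,\dots,\rho-1\}^d$, let $\pi(\mathbf y,\mathbf t)$ be the run with initial values $\mathbf y$ and increments $t_{p,q}=t_p$. It exists because $y_p+Rt_p\le M$. Since $\varphi(\rho-1)\le2\rho^2$, it has at most $R-1+2dR\rho^2<L$ steps that do not use~\eqref{e4}.

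\begin{lemma}\label{lem:unique}
The run $\pi(\mathbf y,\mathbf t)$ is the only shortest rewrite sequence from its first to its last clause.
\end{lemma}

\begin{proof}
Let $\sigma$ be a shortest sequence. It repeats no clause, and its length is less than $(dR+1)L$.

The steps with~\eqref{e4} form disjoint paths of length $L$, leading from $w=0$ to $z=0$. Call these paths \emph{delays}. No other equation applies when $0<w<L$, so $\sigma$ traverses completely every delay that it enters. For a configuration that is not interior to a delay, define its \emph{progress} as $jd+|l|$, plus $1$ if it contains a $g$-term with $z=0$. Equations other than~\eqref{e4} preserve the progress. Traversing a delay changes it by $+1$ forward and by $-1$ backward. The progress of $\sigma$ goes from $0$ to $dR$, and $\sigma$ is too short to traverse more than $dR$ delays. So it traverses exactly $dR$ delays, all forward.

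Apart from~\eqref{e4}, a configuration permits at most one forward and at most one backward step. The only candidates are as follows.
\begin{center}
\begin{tabular}{l|l|l}
 & forward & backward\\\hline
$a=\idle$ & \eqref{e1} if $r=\nil$, else \eqref{e2} & \eqref{e1} if $l=\nil$, else \eqref{e7}\\
$w=0$ & \eqref{e3} & \eqref{e2} if $u=0$, else \eqref{e3}\\
$z=0$ & \eqref{e5} if $u>0$, \eqref{e6} if $u=0<v$, else \eqref{e7} & \eqref{e6} if $v=0$, else \eqref{e5}
\end{tabular}
\end{center}
As $\sigma$ repeats no clause, each of its maximal pieces without delays is entirely forward or entirely backward. The first piece is forward, since an initial configuration permits no backward step. Every other piece starts with $z=0$ and ends with $z=L$ or with $a=\idle$. Backward steps without~\eqref{e4} preserve $z=0$, so these pieces are forward too.

Thus $\sigma$ is a run, and its increments satisfy $\sum_qt_{p,q}=Rt_p$ for each $p$. Since $\varphi$ is strictly convex, \eqref{eq:length} is minimal only when $t_{p,q}=t_p$ for all $p$ and $q$.
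\end{proof}

\begin{lemma}\label{lem:determine}
Two configurations that occur $\lambda=4dL$ steps apart on $\pi(\mathbf y,\mathbf t)$ determine $\mathbf y$ and $\mathbf t$.
\end{lemma}

\begin{proof}
A round contains at most $(d+1)L\le\lambda/2$ configurations. The second arguments $j$ and $j'$ of the two configurations therefore satisfy $j'\ge j+2$.

From the first configuration we can read off, for each counter $p$, a number $n\in\{j,j+1\}$ together with $y_p+nt_p$. For a counter in $r$, take its value and $n=j$. For a counter in $l$, take its value and $n=j+1$. For the counter being visited, take $y$ and $n=j$ if $z>0$, and take $M-x$ and $n=j+1$ if $z=0$. The second configuration likewise gives some $n'\ge j'>n$ together with $y_p+n't_p$. These data determine $y_p$ and $t_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Fix $d\ge10/\varepsilon$ and $\delta=1/(d+5)^2$, and let $k\to\infty$. Implicit constants may depend on $d$. Counting initial configurations and all configurations gives
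\[
X^d\le N=O(RLM^{d+2})=O(X^{d+4}).
\]
Since $k=X^{1/(d+1)}/4$, we have $N^\delta\le k\le X$ for large $k$. Every configuration has size at least $L\ge X$ and at most $O(X^2)$, while $N^\varepsilon\ge X^{10}$. This proves~(i).

Let $\K$ be as in (ii). By depth preservation and Lemma~\ref{lem:unique}, each $\pi(\mathbf y,\mathbf t)$ is the sequence of clauses of a derivation in $\K$. Let $\Pi$ contain one such derivation for each pair $(\mathbf y,\mathbf t)$. Then
\[
|\Pi|/k=X^{2d}/(kR^d)\ge X^{2d-1}.
\]
All members of $\Pi$ have length at least $dRL=k\lambda$. By Lemma~\ref{lem:determine}, we may apply Lemma~\ref{lem:splice} with $W=N^{1-\varepsilon}$. We have
\[
\frac{|\Pi|}{kNW}=\Omega\big(X^{2d-1-(2-\varepsilon)(d+4)}\big)=\Omega\big(X^{\varepsilon(d+4)-9}\big)=\Omega(X).
\]
For large $k$ there are thus at least $2^k\ge2^{N^\delta}$ derivations of length $k\lambda$ from the first clause $C$ of some member of $\Pi$. That member follows a shortest sequence, so $k\lambda\le\rad(C)$.
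\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
If the width is $O(n^e)$, apply Theorem~\ref{thm:threshold} with $\varepsilon=1/(e+2)$. By (i), the width on $V$ is $O(N^{e\varepsilon})$, which is below $N^{1-\varepsilon}$ for large $N$. The goal given by (ii) has size $n$ with $n\le N\le n^{1/\delta}$, and it has at least $2^{n^\delta}$ derivations of the required length.
\end{proof}

\section*{Appendix B}

\subsection*{The lower bound for distributivity}

\begin{proof}[Proof of Theorem~\ref{thm:distr}]
Write $|u-v|$ for Hamming distance. Call a triple $(v,u,u')$ \emph{critical} if in no coordinate all three bits agree. Let $\mu$ denote its coordinatewise majority.

Consider a derivation of $U(u,u')$ from $F(v)$, for a critical triple. Let its last unfolding step lead from $F(z)$ to $U(z,z)$. Each step changes at most one bit of the first argument of $F$ or $U$, so at least $|v-z|$ steps precede this unfolding. At least $|u-z|+|u'-z|$ steps follow it. The length is therefore at least
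\[
1+|v-z|+|u-z|+|u'-z|=1+m+|z-\mu| .
\]
If the length is at most $m+1+j$, then $|z-\mu|\le j$.

By the binomial theorem, there is a $t$ with $\binom mt2^{t/2}\ge(1+\sqrt2)^m/(m+1)$. There are $2^m\binom mt2^t$ critical triples with $|u-u'|=t$. For each, fix a derivation of length at most $m+1+j$. Record the number $\tau$ of steps before its last unfolding and the set of coordinates where $z$ and $\mu$ differ. There are at most $(m+j+1)B$ possible records. Keep only the triples with the most frequent record. Their number $T$ satisfies
\[
T\ge\frac{2^m\binom mt2^t}{(m+j+1)B}.
\]

Group these triples by the annotated clause reached after $\tau$ steps. Its clause is $F(z)$, so there are at most $2^mW$ groups. Within a group, $z$ and hence $\mu$ are fixed. In a critical triple, $v_i=\mu_i$ holds exactly when $u_i\ne u'_i$. So within a group, $(u,u')$ determines $v$, and at most $2^t$ triples share the same $v$. A group of $n$ triples thus has $n$ different last clauses and at least $n/2^t$ different first clauses.

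We may follow the first $\tau$ steps of any derivation in the group by the remaining steps of any other. This gives at least $n^2/2^t$ derivations of length at most $m+1+j$. Derivations obtained from different groups differ after $\tau$ steps. By the Cauchy--Schwarz inequality, their total number is at least $T^2/(2^mW2^t)$. One of the $2^m$ clauses $F(v)$ is therefore the first clause of at least
\[
\frac{T^2}{4^mW2^t}\ \ge\ \frac{\binom mt^22^t}{(m+j+1)^2B^2W}\ \ge\ \frac{(3+2\sqrt2)^m}{(m+j+1)^4B^2W}
\]
of them.

Finally, the binary entropy of $0.04$ is less than $0.2425$. For $j\le0.04m$ this gives $B^2\le2^{0.485m}\le1.4^m$, and $(3+2\sqrt2)/1.4>4.16$.
\end{proof}

\subsection*{The matching calculus}

\begin{proof}[Proof of Remark~\ref{rem:tight}]
Starting from $F(v)$, flip bits at increasing coordinates and then unfold. Next, again at increasing coordinates, flip the bit in one of the two copies. Allow at most $m+1$ steps in total. The annotation stores the number of steps and the last coordinate used in the current phase, so the width is $O(m^2)$. Every $F(v')$ is derived in the first phase. To derive $U(u,u')$, use the coordinates with $u_i=u'_i\ne v_i$ in the first phase and those with $u_i\ne u'_i$ in the second.

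The number of derivations is $2^m+\sum_{s+t\le m}\binom ms\binom mt2^t$. A summand with $t<m/2$ is at most $(4\sqrt2)^m\le(3+2\sqrt2)^m$. If $t\ge m/2$, then $\binom ms\le\binom mt$, and the summand is at most $\binom mt^22^t\le(1+\sqrt2)^{2m}$.
\end{proof}

\section*{Appendix C}

\subsection*{Covering a relation by few rectangles}

Let $P=\{1,2,3\}^2$. Its three rows and three columns are the \emph{lines}. Two points are \emph{related} if they lie on a common line. Each point is related to five points, including itself. Let $S\subseteq P\times P$ be the set of the $45$ related pairs. We view $S^m$ as a subset of $P^m\times P^m$. Entropy $H$ and mutual information $I$ use natural logarithms.

\begin{lemma}\label{lem:cover}
There is a constant $\Lambda\ge1$ such that, whenever $S^m\subseteq\bigcup_{\nu=1}^KA_\nu\times B_\nu$ with $A_\nu,B_\nu\subseteq P^m$,
\[
\sum_{\nu=1}^K|A_\nu|\,|B_\nu|\ \ge\ 45^m\left(\frac{(45/7)^m}{K}\right)^{1/\Lambda}.
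\]
\end{lemma}

\begin{proof}
For a distribution $Q$ on $S$, let $\Delta(Q)$ be the probability that the two points are equal, and let $I(Q)$ be their mutual information. Put
\[
G(Q)=H(Q)-2\big(\Delta(Q)-\tfrac15\big).
\]
We first show that $I(Q)=0$ implies $G(Q)<1.94<\ln7$. In this case $Q$ is a product $Q_1\times Q_2$ with support $A\times B\subseteq S$. There are three possibilities.
\begin{enumerate}[(i)]
\item \emph{One of $A,B$ is a singleton.} The support then has at most four unequal pairs and one equal pair. Gibbs' inequality gives $G(Q)\le\ln(4+e^{-2})+\frac25<1.83$.
\item \emph{Neither is a singleton, and one contains two points of a line.} A point related to two points of a line lies on that line. Hence both $A$ and $B$ lie on it. Let $Q_0$ be uniform on this line. By Pinsker's inequality, and since the entries of $Q_i-Q_0$ sum to zero,
\[
\ln3-H(Q_i)\ge\tfrac12\|Q_i-Q_0\|_1^2\ge\|Q_i-Q_0\|_2^2\qquad(i=1,2).
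\]
Therefore
\[
\Delta(Q)=\tfrac13+\langle Q_1-Q_0,Q_2-Q_0\rangle\ge\tfrac13-\tfrac12\big(\ln9-H(Q)\big),
\]
and $G(Q)\le\ln9-\frac4{15}<1.94$.
\item \emph{Otherwise} each of $A,B$ contains two unrelated points. Only two points are related to both members of such a pair. Hence $|A|=|B|=2$ and $G(Q)\le\ln4+\frac25<1.79$.
\end{enumerate}
The functions $G$ and $I$ are continuous, and $I$ is positive on the compact set $\{Q:G(Q)\ge\ln7\}$. So there is a $\Lambda\ge1$ with
\begin{equation}\label{eq:single}
G(Q)\le\ln7+\Lambda\,I(Q)\qquad\text{for all distributions $Q$ on $S$.}
\end{equation}

Now let $(\mathbf x,\mathbf y)$ be uniform on $S^m$, and let $Z$ be the index of the first rectangle containing it. Put $Z_i=(Z,\mathbf x_{<i},\mathbf y_{<i})$. Apply \eqref{eq:single} to the distribution of $(x_i,y_i)$ given $Z_i$, and average. Since $\Pr[x_i=y_i]=\frac15$, we obtain
\[
H(x_i,y_i\mid Z_i)\le\ln7+\Lambda\,I(x_i;y_i\mid Z_i).
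\]
The left sides sum to $H(\mathbf x,\mathbf y\mid Z)$. Moreover, $\sum_iH(x_i\mid Z_i)\le H(\mathbf x\mid Z)$, and likewise for $\mathbf y$. Hence $\sum_iI(x_i;y_i\mid Z_i)\le I(\mathbf x;\mathbf y\mid Z)$, and
\[
m\ln45-\ln K\le H(\mathbf x,\mathbf y\mid Z)\le m\ln7+\Lambda\,I(\mathbf x;\mathbf y\mid Z).
\]
Finally, resample $\mathbf x$ and $\mathbf y$ independently given $Z$. The resulting triple takes at most $\sum_\nu|A_\nu||B_\nu|$ values. Its entropy is
\[
H(Z)+H(\mathbf x\mid Z)+H(\mathbf y\mid Z)=m\ln45+I(\mathbf x;\mathbf y\mid Z).
\]
The last two displays give the claim.
\end{proof}

\subsection*{The equations $E_{\mathrm{grid}}$}

\begin{proof}[Proof of Theorem~\ref{thm:detours}]
Fix an integer $b\ge200\Lambda$ and put $\delta=\min\{0.02/\Lambda,\ 0.009/\ln(2b)\}$. The signature has a constant $\#$ and the following unary symbols: two heads $\triangleright$ and $\triangleleft$, the points $a\in P$, the lines $h$, and coloured points $a^c$ with $c\in\{1,\dots,b\}$. We write terms as words. For every line $h$, point $a\in h$ and colour $c$, the set $E_{\mathrm{grid}}$ contains
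\[
{\triangleright}\,a\,x\simeq h\,{\triangleright}\,x,\qquad
{\triangleright}\,\#\simeq{\triangleleft}\,\#,\qquad
h\,{\triangleleft}\,x\simeq{\triangleleft}\,a^c\,x ,
\]
where $x$ is a variable. Let $V$ consist of the following words, for $0\le i\le m$:
\begin{align*}
&h_1\cdots h_i\,{\triangleright}\,a_{i+1}\cdots a_m\,\#&&\text{of \emph{level} }i,\\
&h_1\cdots h_i\,{\triangleleft}\,a_{i+1}^{c_{i+1}}\cdots a_m^{c_m}\,\#&&\text{of \emph{level} }2m+1-i .
\end{align*}
This set is closed under rewriting. A forward (left-to-right) step raises the level by one, and a backward step lowers it by one. For $\mathbf x\in P^m$, let $C_{\mathbf x}$ be the word of level $0$ with points $\mathbf x$. Let $D_{\mathbf y,\mathbf c}$ be the word of level $2m+1$ with points $\mathbf y$ and colours $\mathbf c$. If $(\mathbf x,\mathbf y)\in S^m$, then $D_{\mathbf y,\mathbf c}\in\mathrm{Ball}(C_{\mathbf x})$ for every $\mathbf c$.

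\emph{The size of the ball.} At most $(m+1)9^m\le(5b)^m$ words have level at most $m$. A word of $\mathrm{Ball}(C_{\mathbf x})$ of level $2m+1-i$, with $i\le m$, is reached with at most $i$ backward steps. If the $p$th of its $m$ letters is a coloured point that no backward step has touched, then this point is related to $x_p$. So there are at most $6^i(5b)^{m-i}\sum_{n\le i}\binom mn$ such words. Since $6/(5b)\le2/b\le1/2$, the sum over $i$ is at most
\[
(5b)^m\sum_n\binom mn\sum_{i\ge n}(2/b)^i\le2(5b)^m(1+2/b)^m .
\]
By the choice of $b$,
\begin{equation}\label{eq:ball}
|\mathrm{Ball}(C_{\mathbf x})|\le3(5b)^me^{0.01m/\Lambda}.
\end{equation}

\emph{The number of derivations.} Let each inference perform at most $J=\lfloor\delta m\rfloor$ rewrites, where $m$ is so large that $J\ge1$. Fix $\mathbf c$, and for each $(\mathbf x,\mathbf y)\in S^m$ fix a derivation of $D_{\mathbf y,\mathbf c}$ from $C_{\mathbf x}$. Call the first annotated clause of level at least $m$ the \emph{crossing} of a derivation. Its level is less than $m+J$. At most $6^m(2b)^J$ words have a level in this range, so the number $K$ of crossings satisfies
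\[
K\le6^m(2b)^J\,1.03^m\le(45/7)^me^{-0.03m}.
\]
Here we used $\ln(45/42)-\ln1.03-0.009>0.03$.

For a crossing $\nu$, let $A_\nu$ and $B_\nu$ be the sets of vectors $\mathbf x$ and $\mathbf y$ that occur in fixed derivations with this crossing. These rectangles cover $S^m$. For any $\mathbf x\in A_\nu$ and $\mathbf y\in B_\nu$, joining two fixed derivations at $\nu$ gives a derivation of $D_{\mathbf y,\mathbf c}$ from $C_{\mathbf x}$ whose crossing is $\nu$. Different triples $(\mathbf x,\nu,\mathbf y)$ thus give different derivations. By Lemma~\ref{lem:cover}, there are at least $45^me^{0.03m/\Lambda}$ of them.

Sum over the $b^m$ colour vectors and average over the $9^m$ vectors $\mathbf x$. Some $C_{\mathbf x}$ is the first clause of at least $(5b)^me^{0.03m/\Lambda}$ derivations. By~\eqref{eq:ball}, this is at least $\frac13e^{0.02m/\Lambda}\,|\mathrm{Ball}(C_{\mathbf x})|$, which exceeds $2^{\delta m}|\mathrm{Ball}(C_{\mathbf x})|$ for large $m$.
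\end{proof}

\end{document}
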